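# PSPACE-completeness and undecidability for a class of periodic minimum concave cost flow problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

He, Ahmed and Nemhauser considered the uncapacitated minimum concave cost flow problem on a grid with forward, backward and downward arcs. They showed that it is solvable in time polynomial in the number of periods $T$ if the number of echelons is fixed and all sources lie at one echelon. We ask whether this dependence on $T$ can be avoided when the data consist of one cycle, with equal total supply and demand, repeated many times. We prove that the problem is PSPACE-complete when the number of cycles is written in binary. We also prove that it is undecidable whether the optimal long-run average cost is below a given integer. Both results hold with twelve echelons, one echelon of sources, supplies written in unary, and setup costs taken from a fixed set of five values. Both use backward arcs. On these instances the average cost can be computed to within $\epsilon$ in time polynomial in the input size and $1/\epsilon$. It cannot be computed in time polynomial in the input size and $\log(1/\epsilon)$ unless P = PSPACE.

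## 1 Introduction

We consider the minimum concave cost flow problem over a grid network (CFG) with periodic data. Write $[n]=\{1,\dots,n\}$. The grid has a node $v_{l,t}$ for each *echelon* $l\in[L]$ and each *period*, or *column*, $t\in[T]$. Its arcs are the forward arcs $(v_{l,t},v_{l,t+1})$, the backward arcs $(v_{l,t+1},v_{l,t})$ and the downward arcs $(v_{l,t},v_{l+1,t})$. They model storage, backlogging and shipment, and they have no capacities. A node $v$ is a source if $b(v)>0$ and a sink if $b(v)<0$. The only concave costs we need are setup costs $c_a\ge0$, so the problem is to

$$
\begin{array}{lll}
\text{minimize} & \sum_{a:\,x_a>0} c_a & \\
\text{s.t.} & \sum_{a\text{ leaves }v}x_a-\sum_{a\text{ enters }v}x_a=b(v), & \text{for all nodes } v,\\
& x_a\ge 0, & \text{for all arcs } a.
\end{array}\tag{1}
$$

A *pattern* gives integer supplies and nonnegative integer setup costs for $p$ consecutive columns, called a *cycle*. An arc belongs to the column of its tail. We require that the supplies of a cycle sum to zero, that all sources lie at echelon 1, and that all sinks lie below it.

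Repeating the pattern $N$ times gives a feasible instance of (1) with $T=Np$. Let $\mathrm{OPT}(N)$ be its optimal value. Flows for two horizons can be placed side by side, so $\mathrm{OPT}$ is subadditive. Hence the optimal *average cost*

$$\mu=\lim_{N\to\infty}\mathrm{OPT}(N)/N=\inf_N \mathrm{OPT}(N)/N$$

exists.

He, Ahmed and Nemhauser [5, Theorem 1] proved that CFG with backward arcs is solvable in time polynomial in $T$ when $L$ is fixed and all sources lie at one echelon. The known limits of this theorem concern its hypotheses. The problem is NP-hard if $L$ is part of the input or upward arcs are allowed [5]. Zhao and Zhang [10] showed that for variable $L$ a single source suffices for NP-hardness. Ahmed, He, Li and Nemhauser [1] showed NP-hardness for fixed $L$ when the sources and the sinks each occupy at least two echelons.

For periodic data one hopes to avoid enumerating the horizon, and in several models this is possible. Graves and Orlin [4] reduced single-item lot-sizing with cyclic data and an infinite horizon to a minimum cost-to-time ratio circuit problem. Orlin [7] gave a polynomial-time algorithm for infinite-horizon dynamic network flows with convex costs. In the other direction, Orlin [8] showed that the periodic versions of many NP-complete problems are PSPACE-complete. For those problems, explicitly listed finite instances are already hard.

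Two questions therefore arise for the class solved in [5]. Can the running time be made polynomial in $\log T$ when the data are periodic? Can the problem be solved over an infinite horizon? We obtain the following answers.

1. Deciding whether $\mathrm{OPT}(N)$ is at most a given number is PSPACE-complete when $N$ is written in binary.
2. It is undecidable whether $\mu$ is less than a given integer.
3. For fixed $L$ and unary data, $\mu$ can be computed to within $\epsilon$ in time polynomial in the input size and $1/\epsilon$. Unless P = PSPACE, $1/\epsilon$ cannot be replaced by $\log(1/\epsilon)$.

The lower bounds hold for *simple* patterns, by which we mean patterns with $L=12$, setup costs in $\{0,4,7,8,51\}$, and supplies written in unary. Every finite horizon of a simple pattern satisfies the hypotheses of [5, Theorem 1]. We know of no earlier PSPACE-hardness or undecidability result for CFG.

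Backward arcs are essential to these results. The net flow from one cycle to the next is zero, so without backward arcs the cycles are independent and $\mathrm{OPT}(N)=N\cdot\mathrm{OPT}(1)$. Thus backlogging, which the dynamic program of [5] accommodates by enlarging its state vector, turns a trivial infinite-horizon problem into an undecidable one.

Our proofs simulate a program with one register. We store the register in the *time between setups*. A cheap flow breaks into trees, and supply must match demand in each tree. These balance conditions are linear equations in the setup times, and we arrange for them to perform arithmetic. The device of charging a sink for each of two competing supply routes comes from the NP-hardness proofs in [5]. Encoding counters as exponents in one integer is due to Minsky [6]; see also Conway [2].

Section 2 gives the construction and the finite-horizon result. Section 3 treats the infinite horizon, and Section 4 lists some remaining questions. The proofs of Propositions 2 to 6 are in the appendices.

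## 2 Periodic CFG with a finite horizon

The goal of this section is the following theorem.

**Theorem 1.** *Given a simple pattern and integers $N\ge1$ and $\kappa$ in binary, deciding whether $\mathrm{OPT}(N)\le\kappa$ is PSPACE-complete.*

The programs that we simulate multiply and divide by the numbers $1,2,7,26,97,\dots$ defined by

$$a_0=1,\qquad a_1=2,\qquad a_{k+1}=4a_k-a_{k-1}.$$

**Definition 1.** *A program is a finite directed graph with distinct initial and final states. Each arc carries one of the instructions*

$$X\leftarrow X+1,\qquad X\leftarrow X-1,\qquad X\leftarrow a_kX,\qquad X\leftarrow X/a_k,$$

*where $k\ge1$ is written in unary. An instruction is applicable if its result is a nonnegative integer. An accepting run starts at the initial state with $X=1$ and follows applicable instructions to the final state. The run is positive if $X\ge1$ throughout.*

For a pattern, let $W$ be the sum of the setup costs in one cycle.

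**Proposition 1.** *From a program one can construct in polynomial time a simple pattern, with $p$ columns, and an integer $\theta$ such that the following hold.*

1. *If the program has no accepting run, then $\mathrm{OPT}(N)\ge\theta N-3$ for all $N$.*
2. *If it has a positive accepting run with $\tau$ steps and largest value $X_{\max}$, then there is a positive integer $\Pi\le 2p(\tau+1)X_{\max}$ such that for all $N\ge2$,*
$$\mathrm{OPT}(N)\le\theta N-\lfloor (N-2)/\Pi\rfloor+(\Pi+3)W.$$

**Proposition 2.** *Consider programs all of whose accepting runs are positive.*

1. *It is undecidable whether such a program has an accepting run.*
2. *The question is PSPACE-hard even if the input includes, in binary, an upper bound on $\tau$ and $X_{\max}$ for all accepting runs.*

*Proof.* See Appendix A. □

*Proof of Theorem 1.* Some optimal flow is an extreme point of (1). It is therefore integral and bounded by the total supply, so its entries have polynomially many bits. We can guess it column by column, keeping only the column number, the flows incident with the current column, and the cost so far. Since nondeterministic polynomial space equals PSPACE [9], the problem lies in PSPACE.

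For hardness, apply Proposition 1 to a program from Proposition 2(2). We can compute a bound $\Pi^*$ on $\Pi$ that has polynomially many bits. Put

$$N=\Pi^*\big((\Pi^*+3)W+4\big)+2.$$

Then $\mathrm{OPT}(N)\le\theta N-4$ if and only if the program has an accepting run. □

The rest of this section proves Proposition 1.

### 2.1 The pattern

**Words.** We spell each instruction with the letters $\mathsf P,\mathsf F,\mathsf Z$ and $\mathsf B_{-2},\mathsf B_0,\mathsf B_2$. The last three are said to be of kind $\mathsf B$. We also add a *restart* arc from the final state to the initial state. Exponents in the table denote repetition.

| Arc of the program | Word |
|---|---|
| $X\leftarrow X\pm1$ | $\mathsf B_{\pm2}\,\mathsf F$ |
| $X\leftarrow a_kX$ | $(\mathsf B_0\mathsf P^0)(\mathsf B_0\mathsf P^2)\cdots(\mathsf B_0\mathsf P^{2k-2})$ |
| $X\leftarrow X/a_k$ | $\mathsf B_0\,(\mathsf F\mathsf P^{2k-2})\cdots(\mathsf F\mathsf P^2)(\mathsf F\mathsf P^0)\,\mathsf F$ |
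| restart | $\mathsf B_0\,\mathsf Z$ |

Replace each arc by a directed path whose arcs spell its word, and call the resulting graph $H$. Number the nodes of $H$ by $1,\dots,C$ and its arcs by $1,\dots,S$. Arc $s$ goes from node $\alpha(s)$ to node $\beta(s)$. Choose the numbering so that $\alpha$ is nondecreasing.

**Lanes and sites.** The grid has seven *lanes*. Lane 0 is echelon 1, and lane $i$ is echelon $2i$ for $i\in[6]$. Their directions are

$$(\varepsilon_0,\dots,\varepsilon_6)=(+1,+1,-1,-1,+1,+1,-1),$$

where $+1$ means forward, which we draw to the right.

A cycle consists of $S$ *sites* of 15 columns each, so $p=15S$. The $s$th site of a cycle has *type* $s$ and carries the letter of arc $s$. The letter determines a depth $\delta$, sides $\sigma_1,\dots,\sigma_\delta$, and an offset $o$. We set $\sigma_i=-\varepsilon_i$, apart from the two exceptions in the next table.

| Letter | Depth $\delta$ | Exception | Offset |
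|---|---|---|---|
| $\mathsf P$ | 4 | none | 0 |
| $\mathsf F$ | 6 | none | 0 |
| $\mathsf B_o$ | 6 | $\sigma_5=+1$ | $o$ |
| $\mathsf Z$ | 6 | $\sigma_3=-1$ | 3 |

Sites of depth 6 are called *deep*.

Fix a site. Let $t_0$ be its eighth column, and let $t_i=t_{i-1}+\sigma_i-\varepsilon_i$ for $i\in[\delta]$. For every letter we have $|t_i-t_0|\le4$. Hence the nodes defined next avoid the first and last columns of the site.

- For $0\le i\le\delta$, let $u_i$ be the node of lane $i$ in column $t_i$. Let $u_i^-$ and $u_i^+$ be its predecessor and successor in the direction of the lane. Put $e_i=(u_i^-,u_i)$.
- For $i\in[\delta]$, *link* $i$ is the downward path from lane $i-1$ to lane $i$ in column $t_{i-1}+\sigma_i=t_i+\varepsilon_i$. It ends at $u_i^+$. Let $f_i$ be its first arc. Link 1 is the single arc $(u_0^-,u_1^+)$.
- For $2\le i\le\delta$, let $w_i$ be the middle node of link $i$. Let $z_i$ be the node directly below $u_{i-1}$, which is adjacent to $w_i$.

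```
lane i-1                     --> u- ==e==> u ----> u+ -->
                                 |         |
                                 f         |
                                 v         v
                                 w ------> z
                                 |
                                 v
lane i     --> u- ==e==> u ----> u+ -->
```

Figure 1: Link $i$ between two forward lanes, with $\sigma_i=-1$.

**Costs.** The *regular* arcs are:

- the horizontal arcs of each lane that point in its direction;
- the arcs of the links;
- at each site, $(u_0,u_0^-)$ and the arcs $(u_{i-1},z_i)$ and $(w_i,z_i)$ for $2\le i\le\delta$.

Every other arc costs 51. In the list

$$e_0,\ f_1,\ e_1,\ f_2,\ \dots,\ f_\delta,\ e_\delta \tag{2}$$

of a site, the first and last arcs cost 4 and the others cost 8. The one exception is that $f_1$ costs 7 at a $\mathsf Z$ site. All remaining regular arcs cost 0. Put $\theta=8\sum_{s=1}^S\delta(s)$.

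**Supplies.** *Band* $i$ consists of lane $i$ together with, for $1\le i\le5$, the echelon directly below it. At a site of depth at least $i$, the *left part* of band $i$ consists of all nodes of the band in columns before $t_i$. It also contains the node $z_{i+1}$ of the site, if that node exists and $\sigma_{i+1}=-1$.

Let $\eta=20S$, $Q=\eta+1$ and $K=2QC$, and define

$$
\begin{array}{ll}
D_0(s)=7Ks+Ko(s)+Q\beta(s),\qquad & d_0=d_1+\dots+d_6,\\
D_1(s)=Q\alpha(s)+4s, & d_1=K,\\
D_2(s)=7Ks, & d_2=7K(S+1),\\
D_i(s)=4s, & d_i=K\qquad(3\le i\le6).
\end{array}\tag{3}
$$

At each site, $u_0^-$ has supply 1 and $u_0$ has supply $\eta$. Each $u_i^+$ with $i\ge1$, and each $z_i$, has demand 1.

We place further supply on lane 0, and further demand on the other lanes, in the first column of each site and in the last column of the cycle. The amounts are determined by two requirements, in which "amount" means supply for $i=0$ and demand otherwise:

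- The total amount of band $i$ in one cycle is $d_i$.
- Within one cycle, the amount in the left part of band $i$ at the site of type $s$ is $D_i(s)$. If $\delta(s)<i$, this requirement is dropped and nothing is placed in band $i$ in the first column of that site.

The further amounts are nonnegative. For $i\ge1$, consecutive terms of $0,D_i(1),\dots,D_i(S),d_i$ differ by at least 4, and a site has at most two unit sinks in any band. For $i=0$, the offsets lie in $[-2,3]$, so consecutive terms differ by at least $7K-5K-QC\ge\eta+1$.

The supplies of a cycle sum to zero, and all numbers are polynomially bounded in the size of the program. The pattern is therefore simple and can be written down in polynomial time.

### 2.2 Flows of small cost

A flow *uses* an arc if it is positive on that arc. The cost of a site is the cost of the used arcs whose tails lie in it. Suppose all these arcs are regular. The site is then *idle* if the used arcs of (2) are exactly the $e_i$, and *fired* if they are exactly the $f_i$. Every site that is neither idle nor fired is *faulty*.

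**Proposition 3.** *In a feasible flow, an idle or fired site costs $8\delta$, except that a fired $\mathsf Z$ site costs $8\delta-1$. A faulty site costs at least $8\delta+3$.*

*Proof.* See Appendix B. □

A flow can thus cost less than $\theta N$ only by firing $\mathsf Z$ sites. We next determine which sets of sites can be fired.

Fix an interval $I$ of consecutive sites and a set of sites in $I$, called *events*. Number the events consecutively from left to right. Let event $j$ have type $s_j$ and lie in cycle $n_j$, where cycles are numbered from 0. The *gaps* $n_{j+1}-n_j$ are nonnegative integers.

**Definition 2.** *The trace of event $j$ is the sequence of events $k_0=j,k_1,\dots,k_6$ obtained as follows. Given $k_{i-1}$, consider the events of depth at least $i$.*

- *If lane $i$ is forward, $k_i$ is the first of them whose link $i$ lies to the right of the node $u_{i-1}$ of event $k_{i-1}$.*
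- *If lane $i$ is backward, $k_i$ is the last of them whose link $i$ lies to the left of that node.*

*If all these events exist, $j$ is traceable. In that case $U_j$ is the union, over $0\le i\le6$, of the left part of band $i$ at event $k_i$. We put $y_j=-\sum_{v\in U_j}b(v)$.*

Write $j^+$ for the first deep event after $j$, and $j^-$ for the last deep event before $j$. Substituting the sides $\sigma_i$ into Definition 2 gives

$$
\begin{gathered}
k_1=j+1,\qquad k_2=j,\qquad
(k_3,k_4)=\begin{cases}(j,\,j+1)&\text{if $j$ has letter }\mathsf Z,\\ (j-1,\,j)&\text{otherwise,}\end{cases}\\
k_5=\begin{cases}k_4&\text{if $k_4$ is of kind }\mathsf B,\\ k_4^+&\text{otherwise,}\end{cases}\qquad k_6=k_5^-.
\end{gathered}\tag{4}
$$

**Proposition 4.** *Let $j$ be traceable.*

1. *Each link of each event lies entirely inside or entirely outside $U_j$. If $j+1$ is also traceable, then $U_j\subseteq U_{j+1}$.*
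2. *We have $0\le y_j\le\eta$ if and only if*
$$\alpha(s_{j+1})=\beta(s_j)\qquad\text{and}\qquad\sum_{i\in\{1,3,4,5,6\}}(n_{k_i}-n_j)=o(s_j).\tag{5}$$
3. *If a feasible flow has no faulty site in $I$, and the events are its fired sites in $I$, then $0\le y_j\le\eta$.*

*Proof.* See Appendix C. □

The first condition in (5) says that the types follow a walk in $H$. To interpret the second, define for events of kinds $\mathsf B$ and $\mathsf F$

$$
\begin{array}{lll}
\mathsf B:\quad&\operatorname{in}(j)=(n_j-n_{j-1})+(n_j-n_{j^-}),\quad&\operatorname{out}(j)=n_{j+1}-n_j,\\
\mathsf F:&\operatorname{in}(j)=n_j-n_{j-1},&\operatorname{out}(j)=(n_{j+1}-n_j)+(n_{j^+}-n_j).
\end{array}
$$

By (4), the second condition in (5) becomes

$$
\begin{array}{ll}
n_{j-1}+n_{j+1}+n_{j^-}+n_{j^+}=4n_j\quad&\text{at a }\mathsf P\text{ event},\\
\operatorname{out}(j)=\operatorname{in}(j)+o(s_j)&\text{at a }\mathsf B\text{ or }\mathsf F\text{ event},\\
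n_{j+1}-n_j=1&\text{at a }\mathsf Z\text{ event followed by a }\mathsf B\text{ event}.
\end{array}\tag{6}
$$

In the last case $\operatorname{in}(j+1)=2$. At the first event $j$ of each word, we regard $\operatorname{in}(j)/2$ as the register. So $\mathsf Z$ resets the register to 1. The next proposition shows that the other words execute their instructions.

**Proposition 5.** *Suppose events $j,\dots,j'-1$ spell the word of an instruction and event $j'$ is of kind $\mathsf B$. Let $n_j$ and $\operatorname{in}(j)=2X$ be given, where $X\ge0$ is an integer. There are nonnegative integer gaps between $j$ and $j'$ that satisfy (6) at $j,\dots,j'-1$ if and only if the instruction is applicable to $X$.*

*For such gaps $\operatorname{in}(j')=2X'$, where $X'$ is the result of the instruction. If $X,X'\ge1$, every one of these gaps lies between $1$ and $2\max\{X,X'\}$.*

*Proof.* See Appendix D. □

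*Proof of Proposition 1.* Part 1. Fix a feasible flow and a maximal interval $I$ without faulty sites. Take the fired sites of $I$ as events. We claim that at most three events have letter $\mathsf Z$.

Otherwise, let $j_1<j_2<j_3<j_4$ be four successive $\mathsf Z$ events. Every $j$ with $j_2\le j<j_3$ is traceable. Indeed, (4) gives $k_1,\dots,k_4\in[j-1,j+1]$ and $j_2\le k_4\le j_3$, and then the deep events $j_4$ and $j_1$ ensure that $k_5$ and $k_6$ exist. By Proposition 4, condition (5) holds at all these $j$.

The types of $j_2,\dots,j_3$ therefore form a walk in $H$. This walk spells $\mathsf Z$, then the words along a walk from the initial state to the final state of the program, and then $\mathsf B_0\mathsf Z$. Every word begins with a letter of kind $\mathsf B$, so (6) gives $\operatorname{in}(j_2+1)=2$. Applying Proposition 5 to one word after another produces an accepting run. This contradiction proves the claim.

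If the flow has $\nu$ faulty sites, there are at most $\nu+1$ intervals $I$. By Proposition 3, its cost is at least

$$\theta N+3\nu-3(\nu+1)=\theta N-3.$$

Part 2. Let $m=\lfloor(N-2)/\Pi\rfloor$, with $\Pi$ as defined next. Start with a $\mathsf Z$ event in cycle 0. Follow it by the words of the positive accepting run and then the restart word, choosing the gaps by (6) and Proposition 5. All gaps lie between 1 and $2X_{\max}$. The next $\mathsf Z$ event therefore falls in a cycle $\Pi$ with $1\le\Pi\le2S(\tau+1)X_{\max}$.

Perform this sequence $m$ times after the first $\mathsf Z$ event, and finish with the first letter of the run in cycle $m\Pi+1\le N-1$. The gaps are positive and every cycle contains a site of each type, so this specifies a set of events in the required order. Let $I$ consist of all sites, and let $j_*$ and $j^*$ be the first and last $\mathsf Z$ events. By (4), each $j\in[j_*,j^*]$ is traceable. It satisfies (5) by construction, so $0\le y_j\le\eta$.

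Call a regular arc *available* unless it is an $e_i$ at an event or an $f_i$ at a site that is not an event. Let $j_*\le j<j^*$. We show that every sink of $U_{j+1}\setminus U_j$ can be reached along available arcs from the node $u_0^-$ of event $j+1$.

Removing the nodes $u_i$ of the events splits lane $i$ into pieces. A sink of $U_{j+1}\setminus U_j$ in band $i$ is associated with a piece that lies between two events and is contained in $U_{j+1}\setminus U_j$. Either the sink lies on this piece, or it is a node $z_{i+1}$ reached from the piece through $u_i$ or $w_{i+1}$. The piece is a directed path of available arcs, and it begins at the end of link $i$ of an event. By Proposition 4(1), that link starts in $U_{j+1}\setminus U_j$. Repeating the argument leads up to lane 0. There the only link of an event that starts in $U_{j+1}\setminus U_j$ is that of event $j+1$, as required.

At each event $j\in[j_*,j^*]$, set aside $y_j$ units of the supply of $u_0$ for use on its left. For $j_*\le j<j^*$, send all remaining supply of $U_{j+1}\setminus U_j$ forward along lane 0 to the node $u_0^-$ of event $j+1$. Send the $y_{j+1}$ units set aside at that event to the same node, along $(u_0,u_0^-)$. By the definition of $y_j$ and $y_{j+1}$, the amount collected equals the demand of $U_{j+1}\setminus U_j$. Deliver it along available arcs.

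The supplies and demands still unserved form two balanced groups. One lies in the first two cycles, and the other in the last $N-m\Pi\le\Pi+1$ cycles. Each group can be served within its own cycles, using arbitrary arcs, at a total extra cost of at most $(\Pi+3)W$. The available arcs cost at most $\theta N-m$ in total, which proves the bound. □

## 3 Periodic CFG with an infinite horizon

We now turn to the average cost. Let $R$ be the total supply of the sources in one cycle.

**Theorem 2.**

1. *For fixed $L$, the value $\mu$ can be computed to within an additive error $\epsilon$ in time polynomial in $p$, $R$, $W$ and $1/\epsilon$.*
2. *Given a simple pattern and $k$ in unary, computing $\mu$ to within $2^{-k}$ is PSPACE-hard.*
3. *Given a simple pattern and an integer $\theta$, it is undecidable whether $\mu<\theta$.*

*Proof.* Part 1. If there is no sink, then $\mu=0$. Otherwise delete all echelons below the lowest sink. Apply Proposition 6 below with $n=\max\{2,\lceil2W/\epsilon\rceil\}$, and compute $\mathrm{OPT}(N)$ by [5, Theorem 1].

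Parts 2 and 3. By Proposition 1, we have $\mu\ge\theta$ if the program has no accepting run, and $\mu\le\theta-1/\Pi$ if it has a positive one. Part 3 now follows from Proposition 2(1). For the programs of Proposition 2(2), we know a bound $\Pi^*\ge\Pi$ with polynomially many bits. An error smaller than $1/(2\Pi^*)$ separates the two cases, which proves Part 2. □

**Proposition 6.** *Suppose echelon $L$ contains a sink. If $n\ge2$ is an integer and $N=8RLn^2$, then*

$$\mu\le\mathrm{OPT}(N)/N\le\mu+2W/n.$$

*Proof.* See Appendix E. □

We have $\mu<\theta$ exactly when $\mathrm{OPT}(N)<\theta N$ for some $N$. By Theorem 2(3), the least such $N$, when it exists, is not bounded by any computable function of the input. Thus there is no effective rule for how long a horizon one must examine to learn whether a target average cost can be beaten.

## 4 Conclusion and future work

The algorithm of [5] takes time polynomial in the length of the horizon. We showed that, for twelve echelons with backlogging and unless P = PSPACE, periodic data do not allow a running time polynomial in the size of the pattern and the logarithm of the horizon. We also showed that no algorithm decides the threshold problem for the infinite horizon.

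We do not claim that twelve is the smallest number of echelons for which these results hold, and it would be useful to find that number. Our pattern is part of the input, and we leave open whether $\mathrm{OPT}(N)$ is hard to compute for one fixed pattern. A third question is whether similar results hold without backward arcs when a large initial stock is allowed.

## A Proof of Proposition 2

*Proof.* Part 1. It is undecidable whether a machine with two counters, both initially zero, halts [6]. Represent counter values $(r_1,r_2)$ by $X=2^{r_1}7^{r_2}$. Since $a_1=2$ and $a_2=7$, increments and decrements are single instructions.

To verify that the counter with base $a\in\{2,7\}$ is zero, provide one branch for each $r\in[a-1]$. The branch adds $r$ in unit steps, divides by $a$, multiplies by $a$, and subtracts $r$ in unit steps. Some branch can be completed if and only if $a\nmid X$, and a completed branch restores $X$. All values are positive, and there is an accepting run if and only if the machine halts.

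Part 2. Let $q_1<q_2<\cdots$ be the odd primes, and put $g_i=a_{q_i}$. We first show that each $g_i$ has a prime factor that divides no other $g_{i'}$.

The recurrence gives $a_{k+2}\equiv-a_k\pmod4$, so $g_i\equiv2\pmod 4$. As $g_i>2$, it has an odd prime factor $\pi$. Let $\omega=2+\sqrt3$, a unit of $\mathbb Z[\sqrt3]$. Then $2a_k=\omega^k+\omega^{-k}$, and hence $\omega^{2k}+1=2a_k\omega^k$.

In the ring $\mathbb Z[\sqrt3]/(\pi)$ we therefore have $(-\omega^2)^{q_i}=1$. If $\pi$ also divided $g_{i'}$ with $i'\ne i$, then also $(-\omega^2)^{q_{i'}}=1$. The two exponents are coprime, so $-\omega^2=1$. This gives $4\omega=\omega^2+1=0$, which is impossible because $\omega$ is a unit and $\pi$ is odd.

It follows that $g_i$ divides $\prod_{i'\in J}g_{i'}$ if and only if $i\in J$.

Take a deterministic, always halting, polynomial-space Turing machine and an input word. Give a distinct index $i$ to each pair consisting of a tape cell and a symbol. Represent the tape by the product of the $g_i$ for the pairs that currently hold. Keep the state and the head position in the state of the program.

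The program first builds the initial tape by multiplications. It simulates a step by dividing by the number for the scanned pair and then multiplying by the number for the written pair. The division is applicable only for the symbol actually scanned. The accepting states of the machine are merged into the final state.

The primes $q_i$ that occur are polynomially bounded, so the program has polynomial size. All register values are positive. The register values and the number of steps are at most $2^{\mathrm{poly}}$, for a polynomial that depends only on the machine. □

## B Proof of Proposition 3

*Proof.* The $e_i$ of a site cost $8\delta$ in total. So do the $f_i$, less 1 at a $\mathsf Z$ site. This proves the first statement.

If a site uses an arc that is not regular, it costs at least $51\ge8\delta+3$. Suppose it uses only regular arcs. All arcs incident with the nodes named below have their tails in the site. We claim that each of the $2\delta$ consecutive pairs in (2) contains a used arc.

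- The source $u_0^-$ has only the regular outgoing arcs $e_0$ and $f_1$.
- For $i\in[\delta]$, the sink $u_i^+$ is served from $u_i$ or through link $i$. The only regular arc entering $u_i$ is $e_i$, and for $i\ge2$ the only one entering $w_i$ is $f_i$. So $f_i$ or $e_i$ is used.
- For $2\le i\le\delta$, the sink $z_i$ is served from $u_{i-1}$ or $w_i$. So $e_{i-1}$ or $f_i$ is used.

If each pair contains exactly one used arc, then used and unused arcs alternate along (2), and the site is idle or fired. Otherwise some pair contains two used arcs. Apart from the discount of 1, an arc of (2) costs four times the number of pairs that contain it. The site then costs at least $4(2\delta+1)-1=8\delta+3$. □

## C Proof of Proposition 4

*Proof.*

1. Suppose lane $i$ is forward. By the choice of $k_i$, link $i$ of an event $k$ starts in $U_j$ exactly when $k<k_i$. The link ends one column to the right of the node $u_i$ of event $k$, so it also ends in $U_j$ exactly when $k<k_i$. If lane $i$ is backward, both statements hold with $k\le k_i$ in place of $k<k_i$. The middle node of a link lies in the same band and column as its start, and hence on the same side.

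   The rule of Definition 2 makes $k_i$ a nondecreasing function of $k_{i-1}$. Left parts grow from one site to the next, so $U_j\subseteq U_{j+1}$.

2. By the choice of supplies,
$$y_j=\sum_{i=1}^6\big(d_in_{k_i}+D_i(s_{k_i})\big)-\big(d_0n_j+D_0(s_j)\big).$$
Let $E$ be the left side minus the right side of the second equation in (5). Using (3), $k_1=j+1$ and $k_2=j$, we obtain
$$y_j=Q\big(2CE+\alpha(s_{j+1})-\beta(s_j)\big)+4\sum_{i\in\{1,3,4,5,6\}}s_{k_i}.$$
The last term lies in $[0,\eta]$, and $Q>\eta$. Hence $y_j\in[0,\eta]$ if and only if the integer multiplying $Q$ is zero. Since $|\alpha(s_{j+1})-\beta(s_j)|<C$, this is equivalent to (5).

3. We determine which used arcs have exactly one end in $U_j$. An arc whose tail lies to the left of $I$ has both ends in $U_j$. An arc whose tail lies to the right of $I$ has neither end in $U_j$. Every used arc with its tail in $I$ is regular.

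   A regular arc between two bands belongs to a link. Links at idle sites carry no flow, and links at events do not cross the boundary of $U_j$, by statement 1.

   Within a band $i\ge1$, every regular arc that crosses the boundary is incident with the node $u_i$ of event $k_i$. Here we use that $z_{i+1}$, when it exists, was put on the same side as $w_{i+1}$. This node $u_i$ has no supply and $e_i$ is unused, so no flow passes through it.

   Within band 0, the regular arcs that cross the boundary are $e_0$ and $(u_0,u_0^-)$ at event $j$. The first is unused. Flow balance for $U_j$ shows that the second carries exactly $y_j$. The node $u_0$ receives no flow and has supply $\eta$, so $0\le y_j\le\eta$. □

## D Proof of Proposition 5

*Proof.* Call the stretch between two consecutive deep events a *block*. In our words, every block has an even number $2h$ of $\mathsf P$ events inside it. Index the events of such a block by $0,\dots,m$, where $m=2h+1$. The equations at its $\mathsf P$ events are

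$$E_r:=n_{r-1}+n_{r+1}+n_0+n_m-4n_r=0,\qquad 0<r<m.$$

For given $n_0$ and $n_m$, this system is strictly diagonally dominant, so it has a unique real solution. We claim that the gaps of this solution are

$$\lambda\,(a_h,\dots,a_1,a_0,a_1,\dots,a_h),\tag{7}$$

where $\lambda$ is chosen to make their sum $n_m-n_0$.

Because $a_1+a_1=4a_0$, the two-sided sequence $(a_{|i|})_{i\in\mathbb Z}$ satisfies the recurrence at every index. Hence the gaps (7) give $E_{r+1}=E_r$. They are also symmetric, which gives $E_{m-r}=-E_r$. So every $E_r$ is zero, proving the claim.

The middle gap is $\lambda$. The gaps are therefore nonnegative integers exactly when $\lambda$ is one. Induction on $h$ gives $\sum_{i=-h}^ha_{|i|}=a_{h+1}-a_h$, so $n_m-n_0=\lambda(a_{h+1}-a_h)$. Consequently

$$
\operatorname{out}(0)=\begin{cases}\lambda a_h&\text{if event $0$ is of kind }\mathsf B,\\ \lambda a_{h+1}&\text{if it is of kind }\mathsf F,\end{cases}
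\qquad
\operatorname{in}(m)=\begin{cases}\lambda a_{h+1}&\text{if event $m$ is of kind }\mathsf B,\\ \lambda a_h&\text{if it is of kind }\mathsf F.\end{cases}
$$

The equations $\operatorname{out}=\operatorname{in}+o$ now determine $\lambda$ in each block in turn.

1. For $X\leftarrow X\pm1$ there are two blocks, both with $h=0$. They have $\lambda=2(X\pm1)$ and $\lambda=X\pm1$, respectively. Thus $\operatorname{in}(j')=2(X\pm1)$.
2. For $X\leftarrow a_kX$ the blocks have $h=0,\dots,k-1$, and each has $\lambda=2X$. Thus $\operatorname{in}(j')=2a_kX$.
3. For $X\leftarrow X/a_k$ the first block has $h=0$ and $\lambda=2X$. The next $k$ blocks have $h=k-1,\dots,0$, and each has $\lambda=2X/a_k$. The last block has $h=0$ and $\lambda=X/a_k$. Thus $\operatorname{in}(j')=2X/a_k$.

In each case, all values of $\lambda$ are nonnegative integers exactly when the instruction is applicable. The bounds on the gaps follow from (7). □

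## E Proof of Proposition 6

*Proof.* The lower bound holds because $\mu$ is an infimum. For the upper bound we use Gale's theorem [3]. It states that supplies summing to zero can be routed if and only if, for every node set $U$, the net supply $b(U)$ is at most the capacity of the arcs leaving $U$.

It suffices to check sets $U$ for which both $U$ and its complement are connected in the undirected grid. Indeed, if a set violates the condition, then so does one of its components $U'$. The net supply and the outgoing capacity of $U'$ are the sums of those of the sets $\overline Y$, where $Y$ ranges over the components of the complement $\overline{U'}$. So some $\overline Y$ violates the condition, and both $Y$ and $\overline Y$ are connected.

Put $k=N-8RLn>0$, and let $M$ be a multiple of $nk$. Divide a horizon of $M$ cycles into *windows* of $n$ cycles each. Let $A'$ consist of the arcs used by an optimal flow, together with all downward arcs in the first column of each window. The total cost of $A'$ is at most $\mathrm{OPT}(M)+WM/n$.

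We claim that $A'$ supports a feasible flow with at most $4nR$ units on each horizontal arc. Suppose not, and take a violating set $U$ such that $U$ and its complement are connected. No downward arc of $A'$ leaves $U$, because those arcs have infinite capacity. Some horizontal arc of $A'$ leaves $U$, because $A'$ supports a feasible flow when there are no capacities. Thus $b(U)>4nR$.

Each window contributes at most $nR$ to $b(U)$. By planarity, the first echelon switches between $U$ and its complement at most twice. Set aside the last window, and the at most two windows in which a switch occurs inside the window or at its right edge.

Consider any other window. If its first echelon lies outside $U$, it contributes at most zero. Otherwise its first column and the first column of the next window lie entirely in $U$. The connected complement of $U$ then either misses the window or is contained in it. In the former case the window contributes zero, and the latter case occurs for at most one window. Therefore $b(U)\le4nR$, a contradiction.

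Take the flow given by the claim. By averaging, there are $k$ consecutive cycles on which it costs at most $k\big(\mathrm{OPT}(M)/M+W/n\big)$. Keep the flow on these cycles, including the flow across their two ends. At either end, the net flows in the $L$ echelons sum to zero, and each has absolute value at most $4nR$.

Attach $4RLn$ new cycles at each end, and allow all arcs in them. We check that each new part can accommodate the prescribed flows across the end that it adjoins. In such a part, the only nonempty proper node sets with no outgoing arc are the unions of echelons $l,\dots,L$ with $l\ge2$. Such a set contains no source and has demand at least $4RLn$. The prescribed flows bring a net amount of at most $4RLn$ into it. Gale's condition therefore holds.

We have built a feasible flow for $N$ cycles, so

$$\mathrm{OPT}(N)\le k\big(\mathrm{OPT}(M)/M+W/n\big)+8RLnW.$$

Let $M\to\infty$ and divide by $N=8RLn^2$. This gives $\mathrm{OPT}(N)/N\le\mu+2W/n$. □
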